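\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\real}{\mathbb{R}}
\newcommand{\mat}[1]{\mathtt{#1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\avg}{avg}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Derandomizing Clarkson's Reduction with Polynomial Overhead\\
for Non-Negative Quadratic and Convex Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clarkson's method reduces a convex program with $\nu$ constraints in $\real^d$ to randomly chosen subproblems with $O(d^2)$ constraints. Its known derandomizations spend time exponential in $d$ on choosing the subproblems. We give a deterministic reduction whose overhead is polynomial in $d$. For every fixed $\varepsilon>0$, it uses subproblems with $O(d^{2+\varepsilon})$ constraints, and it makes $\mathrm{poly}(d)\cdot\nu\log\nu$ solver calls, constraint tests and real RAM operations. The answer is exact, the bounds do not depend on the numerical data, and the constraints may be arbitrary convex sets. For non-negative quadratic programming with $d$ rows and $\nu$ variables, we obtain a deterministic rule that frees $O(d^{2+\varepsilon})$ variables at a time and needs no assumption on the instance. Instead of searching for one good sample of constraints, the method solves every sample in a fixed list and takes a point that lies deep among the solutions.
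\end{abstract}

\section{Introduction}

A \emph{non-negative convex quadratic programming} (NNQ) problem asks to minimize $f(\mat{x})=\norm{\mat{Ax}}^2+\mat{a}^\top\mat{x}$ subject to $\mat{Bx}\geq\mat{b}$ and $\mat{x}\geq 0$. Let $\nu$ be the number of variables, and let $d$ be the total number of rows of $\mat{A}$ and $\mat{B}$. When $\nu$ is large, it is common to fix most variables at zero, call a solver on the remaining \emph{free} variables, and repeat with another selection. Cheng and Wong~\cite{CW} select greedily, by the most negative Lagrange multipliers. They prove a convergence rate under an assumption on the step lengths, and they ask for guarantees under weaker assumptions and for guidance on how many variables to free. Clarkson's method~\cite{Cl} has unconditional guarantees, but its selection is random. We ask whether an efficient deterministic selection can have such guarantees.

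The first case to keep in mind is linear programming, where $\mat{A}$ has no rows. Freeing a variable then amounts to adding a constraint to a dual program in $\real^d$. Non-negative least squares with a wide matrix is another case, and so are the smallest enclosing ball of a point set and the distance between the convex hulls of two point sets.

We also treat a more general problem. There are convex sets $K_1,\ldots,K_\nu$ in $\real^d$, and a solver can produce a point in the intersection of any few of them. Helly's theorem says that all the sets have a common point. The task is to find one.

\subsection{Related work}

Clarkson's reweighting algorithm~\cite{Cl} solves $O(d\log\nu)$ subproblems in expectation, each with $O(d^2)$ constraints. It rests on the fact that the optimum of a random sample violates few constraints. The algorithm extends to LP-type problems and violator spaces~\cite{BG,GMRS,MSW}, and it underlies algorithms for streaming and distributed linear programming~\cite{AKZ}.

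\paragraph{Deterministic selection}
Chazelle and Matou\v{s}ek~\cite{CM} replaced the random sample by a deterministically constructed $\varepsilon$-net, and solved linear programs in $d^{(7+o(1))d}\nu$ time. Br\"onnimann, Chazelle and Matou\v{s}ek~\cite{BCM} lowered the constant $7$ to $5$, and Chan~\cite{Chan} obtained $O(d)^{d/2}(\log d)^{3d}\nu$ time. In these algorithms the construction of the nets is itself exponential in $d$, so a faster solver for the subproblems would not remove the exponential factor. They also need the violated sets of constraints to form a range space of bounded VC dimension. Ajtai and Megiddo~\cite{AM} used expanders in a deterministic parallel algorithm for fixed $d$.

Greedy selection is cheap, but it can take exponentially many steps. Disser and Mosis~\cite{DM} proved this for Wolfe's method and for the Lawson--Hanson algorithm. The ellipsoid method~\cite{KTK} is deterministic and polynomial, but its number of iterations depends on the lengths of the input numbers.

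\paragraph{Deep points and pseudorandom samples}
Clarkson et al.~\cite{CEMST} approximate centerpoints by repeatedly replacing small random groups of points with their Radon points. Kamp et al.~\cite{KBMG} use this process to combine models trained on random subsamples. Cherapanamjeri~\cite{Che} computes points of depth $\Omega(1/d)$ in polynomial time through radial isotropic position, the scaling used by Forster~\cite{For}. Strongly polynomial algorithms for this scaling are due to Diakonikolas, Tzamos and Kane~\cite{DTK} and, without randomness, to Dadush and Ramachandran~\cite{DR}. Lemmas~\ref{lem:scale} and~\ref{lem:deep} are adaptations of these results. Sampling with bounded independence was used for spectral sparsification by Doron et al.~\cite{DMVZ}.

\paragraph{Our contributions}
For every $\varepsilon\in(0,1]$, we give a deterministic reduction to subproblems with $O(\varepsilon^{-3}d^{2+\varepsilon})$ constraints that makes $(d+1)^{O(1/\varepsilon^2)}\nu\log\nu$ solver calls and other operations (Theorem~\ref{thm:main}). It applies to arbitrary convex constraints, and it allows the solver to break ties arbitrarily. Theorem~\ref{thm:nnq} is the version for NNQ. To our knowledge, even for linear programming, no deterministic reduction to subproblems with $\mathrm{poly}(d)$ constraints was known whose number of operations is polynomial in $d$ and $\nu$ alone.

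The new ingredient is a deterministic sampling lemma (Lemma~\ref{lem:sample}). We fix a list of samples without looking at the geometry of the constraints. We make no claim about the solution of any individual sample, but we show that a \emph{deep point} of the solutions violates few constraints. Suppose that it violates many. A suitable non-negative combination of the violated constraints is then a single inequality that the deep point violates, although nearly every sample implies it. This contradicts the depth. Since only one inequality is involved, weak forms of pseudorandomness suffice, and no $\varepsilon$-net is needed.

The result is theoretical, and it has two limitations. First, the number of solver calls is nearly linear in $\nu$, whereas Clarkson's is logarithmic. For arbitrary convex sets, a deterministic algorithm cannot avoid this (Lemma~\ref{lem:lower}). Second, like Clarkson's reduction, ours gains nothing when $\nu=O(d^2)$, as in the experiments of~\cite{CW}.

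\section{Algorithm}
\label{sec:alg}

\paragraph{Notation}
Vectors and matrices are set in typewriter font. We write $[n]=\{1,\ldots,n\}$ and $D=d+1$, and we assume that $d\geq1$ and $\nu\geq2$. Lists may contain repetitions, which are counted in fractions and averages. An \emph{operation} is an arithmetic operation, a square root or a comparison on a real RAM.

Let $K_1,\ldots,K_\nu\subseteq\real^d$ be convex. A \emph{test} decides whether a given point lies in a given $K_i$. An \emph{oracle of capacity $\sigma$} receives a set $G\subseteq[\nu]$ with $|G|\leq\sigma$ and returns an arbitrary point of $\bigcap_{i\in G}K_i$. The \emph{intersection problem} is to find a convex combination of answers of the oracle that lies in every $K_i$.

This problem covers the minimization of a convex function over $K_0\cap K_1\cap\cdots\cap K_\nu$, where $K_0$ is convex and every feasible subproblem attains its minimum. Let the oracle return a minimizer over $K_0\cap\bigcap_{i\in G}K_i$, and stop if this set is ever empty. Every answer lies in $K_0$ and has value at most the optimum. Both properties pass to convex combinations, so a solution of the intersection problem is optimal.

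\paragraph{Lagrange dual}
For an NNQ problem, the points of $\real^d$ are the pairs $\mat{p}=(\mat{y},\mat{u})$, where $\mat{y}$ is indexed by the rows of $\mat{A}$ and $\mat{u}$ by the rows of $\mat{B}$. Define
\begin{equation}
\label{eq:dual}
\mat{v}(\mat{p})=2\mat{A}^\top\mat{y}+\mat{a}-\mat{B}^\top\mat{u},\qquad
g(\mat{p})=\mat{b}^\top\mat{u}-\norm{\mat{y}}^2,\qquad
K_i=\{\mat{p}:(\mat{v}(\mat{p}))_i\geq0\}.
\end{equation}
The function $g$ is concave. If $\mat{u}\geq0$ and $\mat{p}$ lies in every $K_i$, then every feasible $\mat{x}$ satisfies
\begin{equation}
\label{eq:weak}
f(\mat{x})\geq 2\mat{y}^\top\mat{Ax}-\norm{\mat{y}}^2+\mat{a}^\top\mat{x}
=\mat{v}(\mat{p})^\top\mat{x}+\mat{u}^\top\mat{Bx}-\norm{\mat{y}}^2\geq g(\mat{p}).
\end{equation}
Suppose that only the variables in $W$ are free, and that the solver returns an optimal $\mat{x}$ with multipliers $\mat{u}$ for $\mat{Bx}\geq\mat{b}$. Put $\mat{p}=(\mat{Ax},\mat{u})$. The KKT conditions give
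\begin{equation}
\label{eq:kkt}
\mat{u}\geq0,\qquad \mat{p}\in\bigcap_{i\in W}K_i,\qquad g(\mat{p})=f(\mat{x}).
\end{equation}
The last equation follows from $\mat{v}(\mat{p})^\top\mat{x}=0$ and $\mat{u}^\top\mat{Bx}=\mat{u}^\top\mat{b}$. Thus the solver serves as an oracle.

\paragraph{Deep points and designs}
A point $\mat{c}$ is \emph{$\alpha$-deep} in a list of $m$ points if it lies in the convex hull of every sublist with at least $(1-\alpha)m$ members. Our samples are subsets of a set $[n]$ of \emph{slots}, and in each iteration the slots are handed out to the constraints.

\begin{definition}
\label{df:design}
Let $\kappa=48D^2/n$. Vectors $\mat{z}_1,\ldots,\mat{z}_n$ in a Euclidean space of dimension at most $D$ form a \emph{balanced system} if $\sum_h\mat{z}_h\mat{z}_h^\top=\mat{I}$ and $\norm{\mat{z}_h}^2\leq\kappa$ for all $h$. A set $S\subseteq[n]$ \emph{captures} the system if, for every $\mat{y}$,
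\[
\ip{\mat{y}}{\mat{z}_h}\geq0\ \text{ for all }h\in S
\qquad\Longrightarrow\qquad
\sum_{h\in[n]}\ip{\mat{y}}{\mat{z}_h}\geq0 .
\]
A list $S_1,\ldots,S_m$ of subsets of $[n]$ is a \emph{design} if every balanced system is captured by at least $(1-\frac1{8D})m$ of its members.
\end{definition}

\paragraph{Algorithm specification}
Algorithm~\ref{alg:main} takes a design on $n\geq2\nu$ slots. The doubling of weights is Clarkson's. Line~\ref{ln:slots} is possible because the prescribed numbers of slots add up to at most $(n-\nu)+\nu$. The oracle calls within an iteration do not depend on each other.

\begin{algorithm}[ht]
\caption{Intersect}
\label{alg:main}
\begin{algorithmic}[1]
\State $w_i\gets1$ for all $i\in[\nu]$, and $R\gets\lceil8D\log_2(2\nu)\rceil$
\For{$r=1,\ldots,R$}
  \State give $\lceil(n-\nu)w_i/\sum_{i'}w_{i'}\rceil$ slots to each $i$, and give any remaining slots to $i=1$ \label{ln:slots}
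  \State for each $j\in[m]$, let $\mat{p}_j$ be the oracle's answer for the owners of the slots in $S_j$
  \State $\mat{c}_r\gets$ a $\frac1{8D}$-deep point in $\mat{p}_1,\ldots,\mat{p}_m$ \label{ln:center}
  \State double $w_i$ for every $i$ such that $\mat{c}_r\notin K_i$
\EndFor
\State \Return a $\frac1{4D}$-deep point in $\mat{c}_1,\ldots,\mat{c}_R$ \label{ln:final}
\end{algorithmic}
\end{algorithm}

We first explain how to compute deep points. We use the main theorem of~\cite{DR}, specialized to uniform marginals.

\begin{fact}[Dadush and Ramachandran]
\label{fact:DR}
Let $\mat{q}_1,\ldots,\mat{q}_m$ span $\real^r$, and let $0<\delta\leq1$. A deterministic algorithm, using a number of operations polynomial in $m$ and $\log(1/\delta)$, returns one of the following:
\begin{itemize}
\item positive weights $\omega_j$ such that the numbers $\ell_j=\omega_j\mat{q}_j^\top\bigl(\sum_i\omega_i\mat{q}_i\mat{q}_i^\top\bigr)^{-1}\mat{q}_j$ satisfy $\sum_j(\ell_j-r/m)^2\leq\delta^2$;
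\item a set $T\subseteq[m]$ such that $\{\mat{q}_j:j\in T\}$ has rank less than $r|T|/m$.
\end{itemize}
\end{fact}

\begin{lemma}
\label{lem:scale}
Given non-zero vectors $\mat{q}_1,\ldots,\mat{q}_m\in\real^D$, one can compute in $(mD)^{O(1)}$ operations numbers $\rho_j\geq0$, not all zero, such that
\[
\ip{\mat{y}}{\rho_j\mat{q}_j}^2\leq\frac{2D}{m}\sum_{i=1}^m\ip{\mat{y}}{\rho_i\mat{q}_i}^2
\qquad\text{for all }\mat{y}\in\real^D\text{ and }j\in[m].
\]
\end{lemma}
\begin{proof}
We keep a non-empty set $T\subseteq[m]$ whose vectors have rank $r$ with $r/|T|\leq D/m$. Initially $T=[m]$. Apply Fact~\ref{fact:DR} to these vectors within their span, with $\delta=1/m$. If it returns a subset, that subset has a smaller rank and a smaller ratio of rank to size, and we continue with it. This happens at most $D$ times.

If it returns weights, then $\ell_j\leq D/m+1/m\leq2D/m$ for all $j\in T$. Set $\rho_j=\sqrt{\omega_j}$ on $T$ and $\rho_j=0$ elsewhere. The Cauchy--Schwarz inequality in the span gives $\omega_j\ip{\mat{y}}{\mat{q}_j}^2\leq\ell_j\sum_{i\in T}\omega_i\ip{\mat{y}}{\mat{q}_i}^2$ for $j\in T$.
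\end{proof}

\begin{lemma}
\label{lem:deep}
A $\frac1{4D}$-deep point in a list $\mat{p}_1,\ldots,\mat{p}_m\in\real^d$ can be computed in $(mD)^{O(1)}$ operations.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:scale} to the vectors $(\mat{p}_j,1)$, and let $\mat{c}=\sum_j\rho_j\mat{p}_j/\sum_j\rho_j$. Suppose that $\mat{c}$ is outside the convex hull of a sublist. Take an affine function $\phi$ that is non-negative on the sublist and negative at $\mat{c}$. Put $f_j=\rho_j\phi(\mat{p}_j)$ and $F=\max_j|f_j|$. Then $\sum_jf_j<0$, so $F>0$. Lemma~\ref{lem:scale} gives
\[
F^2\leq\frac{2D}{m}\sum_jf_j^2\leq\frac{2D}{m}F\sum_j|f_j|,
\]
and hence $\sum_j|f_j|\geq mF/(2D)$. The negative $f_j$ contribute more than half of this sum, so there are more than $m/(4D)$ of them. None of the corresponding points is in the sublist.
\end{proof}

The next lemma takes the place of random sampling. It holds for arbitrary points $\mat{p}_j$.

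\begin{lemma}
\label{lem:sample}
Let $S_1,\ldots,S_m$ be a design on $n$ slots, and let $\mat{c}$ be $\frac1{8D}$-deep in $\mat{p}_1,\ldots,\mat{p}_m\in\real^d$. Then $\mat{c}\notin\conv\{\mat{p}_j:h\in S_j\}$ for fewer than $n/(24D)$ slots $h$.
\end{lemma}
\begin{proof}
Let $H$ be the set of these slots, and suppose that $|H|\geq n/(24D)$. Write $\hat{\mat{p}}=(\mat{p},1)$. For each $h\in H$, separation gives a vector $\mat{q}_h\in\real^D$ such that
\[
\ip{\hat{\mat{c}}}{\mat{q}_h}=-1,\qquad
\ip{\hat{\mat{p}}_j}{\mat{q}_h}\geq0\quad\text{whenever }h\in S_j .
\]
Apply Lemma~\ref{lem:scale} to these $|H|$ vectors. Let $L$ be the span of the vectors $\rho_h\mat{q}_h$. The matrix $\mat{M}=\sum_{h\in H}\rho_h^2\mat{q}_h\mat{q}_h^\top$ is positive definite on $L$. Define $\mat{z}_h=\rho_h\mat{M}^{-1/2}\mat{q}_h$ when $h\in H$ and $\rho_h>0$, and $\mat{z}_h=0$ otherwise. Then $\sum_h\mat{z}_h\mat{z}_h^\top$ is the identity on $L$, and Lemma~\ref{lem:scale} says that $\norm{\mat{z}_h}^2\leq2D/|H|\leq\kappa$. So the system is balanced.

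Take any $j$ such that $S_j$ captures this system. Let $\mat{y}$ be the image under $\mat{M}^{1/2}$ of the orthogonal projection of $\hat{\mat{p}}_j$ to $L$. Then $\ip{\mat{y}}{\mat{z}_h}$ equals $\rho_h\ip{\hat{\mat{p}}_j}{\mat{q}_h}$ for $h\in H$ and is zero for $h\notin H$. In particular, it is non-negative for all $h\in S_j$. By Definition~\ref{df:design}, the affine function
\[
\phi(\mat{p})=\sum_{h\in H}\rho_h\ip{\hat{\mat{p}}}{\mat{q}_h}
\]
is non-negative at $\mat{p}_j$. This holds for at least $(1-\frac1{8D})m$ indices $j$, so the depth of $\mat{c}$ gives $\phi(\mat{c})\geq0$. But $\phi(\mat{c})=-\sum_h\rho_h<0$, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:correct}
With any design, \emph{Intersect} solves the intersection problem.
\end{lemma}
\begin{proof}
Consider iteration $r$. If $i$ owns slot $h$, then $\conv\{\mat{p}_j:h\in S_j\}\subseteq K_i$. By Lemma~\ref{lem:sample}, the constraints violated by $\mat{c}_r$ therefore own fewer than $n/(24D)$ slots. Since $n-\nu\geq n/2$, each constraint's share of the slots is at least half of its share of the weight. So the violated constraints hold less than a $\frac1{12D}$ fraction of the weight, and the total weight grows by a factor of at most $1+\frac1{12D}$.

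Suppose that constraint $i$ is violated in exactly $t$ iterations. Its final weight is $2^t\leq\nu(1+\frac1{12D})^R$, and so
\[
t\leq\log_2\nu+\frac{R\log_2e}{12D}\leq\frac{R}{8D}+\frac{R}{8D}=\frac{R}{4D}.
\]
Thus $K_i$ contains at least $(1-\frac1{4D})R$ of the points $\mat{c}_r$, and hence it contains the output. A deep point lies in the convex hull of its list, so the output is a convex combination of answers of the oracle.
\end{proof}

\section{Analysis for subproblems of polynomial size}
\label{sec:poly}

In this section we construct a design with $O(\nu)$ members of size $D^{O(1)}$, and we implement line~\ref{ln:center} in time linear in $\nu$. Both use the following expanders; see~\cite{GG} and~\cite[Theorem~8.2]{HLW}.

\begin{fact}[Margulis; Gabber and Galil]
\label{fact:exp}
For every $t$, there is an explicit undirected $8$-regular multigraph on $\mathbb{Z}_t\times\mathbb{Z}_t$ whose adjacency matrix has norm at most $5\sqrt2$ on the vectors with coordinate sum zero.
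\end{fact}

Let $\lambda=1/(56D^2)$, let $\ell$ be the least integer with $(5\sqrt2/8)^\ell\leq\lambda$, and let $\Delta=8^\ell=D^{O(1)}$. For a power $n$ of $4$, identify $[n]$ with the vertices of the graph in Fact~\ref{fact:exp}. Let $N_j$ list the endpoints of the $\Delta$ walks of length $\ell$ from $j$. For every function $\Phi$ from $[n]$ to a Euclidean space, the norm bound, applied to each coordinate, gives
\begin{equation}
\label{eq:mix}
\avg_{j\in[n]}\Bigl\|\avg_{h\in N_j}\Phi(h)-\avg_{h\in[n]}\Phi(h)\Bigr\|^2
\leq\lambda^2\avg_{h\in[n]}\norm{\Phi(h)}^2 .
\end{equation}

\begin{lemma}
\label{lem:expdesign}
The sets underlying $N_1,\ldots,N_n$ form a design.
\end{lemma}
\begin{proof}
Fix a balanced system, and define
\[
\bar{\mat{z}}=\sum_{h\in[n]}\mat{z}_h,\qquad
\mat{m}_j=n\avg_{h\in N_j}\mat{z}_h,\qquad
\mat{Q}_j=n\avg_{h\in N_j}\mat{z}_h\mat{z}_h^\top .
\]
We have $\sum_h\norm{\mat{z}_h}^2\leq D$ and $\sum_h\norm{\mat{z}_h}^4\leq\kappa D$. Apply~\eqref{eq:mix} to $\Phi(h)=n\mat{z}_h$, and to $\Phi(h)=n\mat{z}_h\mat{z}_h^\top$ with the Frobenius norm. This gives
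\[
\avg_{j\in[n]}\bigl(\kappa\norm{\mat{m}_j-\bar{\mat{z}}}^2+\norm{\mat{Q}_j-\mat{I}}_F^2\bigr)
\leq2\lambda^2n\kappa D=96\lambda^2D^3\leq\frac1{32D}.
\]
By Markov's inequality, the expression in parentheses is at most $1/4$ for all but a $\frac1{8D}$ fraction of the indices $j$.

Take such an index $j$, and a unit vector $\mat{y}$ with $\ip{\mat{y}}{\mat{z}_h}\geq0$ for all $h\in N_j$. These inner products are at most $\sqrt\kappa$, so $\ip{\mat{y}}{\mat{z}_h}\geq\ip{\mat{y}}{\mat{z}_h}^2/\sqrt\kappa$ for $h\in N_j$. Therefore
\[
\ip{\mat{y}}{\mat{m}_j}\geq\frac{\mat{y}^\top\mat{Q}_j\mat{y}}{\sqrt\kappa}\geq\frac1{2\sqrt\kappa}\geq\norm{\mat{m}_j-\bar{\mat{z}}},
\]
which implies that $\ip{\mat{y}}{\bar{\mat{z}}}\geq0$. So $N_j$ captures the system.
\end{proof}

\begin{lemma}
\label{lem:fast}
If $n$ is a power of $4$, a $\frac1{8D}$-deep point in a list of $n$ points can be computed in $D^{O(1)}n$ operations.
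\end{lemma}
\begin{proof}
For each $j\in[n/4]$, use Lemma~\ref{lem:deep} to compute a $\frac1{4D}$-deep point among the $\Delta$ points indexed by $N_j$. This produces a list of $n/4$ points. Repeat until one point remains. The total cost is $D^{O(1)}n$.

Let $K$ be a convex set that misses at most a $\frac1{8D}$ fraction of the current list, and let $\Phi$ be the indicator of the missed points. The $j$-th new point can lie outside $K$ only if $\avg_{h\in N_j}\Phi(h)>\frac1{4D}$. By~\eqref{eq:mix} and Markov's inequality, the number of such indices is at most
\[
n\cdot\frac{\lambda^2}{8D}\cdot(8D)^2\leq\frac1{8D}\cdot\frac n4 .
\]
So $K$ misses at most a $\frac1{8D}$ fraction of the new list, and by induction it contains the last point. Take $K$ to be the convex hull of any sublist with at least $(1-\frac1{8D})n$ members.
\end{proof}

\begin{theorem}
\label{thm:poly}
The intersection problem can be solved deterministically in $O(d\log\nu)$ iterations with an oracle of capacity $\Delta=D^{O(1)}$. Each iteration makes $O(\nu)$ oracle calls and tests, and the total number of other operations is $D^{O(1)}\nu\log\nu$.
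\end{theorem}
\begin{proof}
Let $n$ be the least power of $4$ with $n\geq2\nu$, and run Intersect with the design of Lemma~\ref{lem:expdesign}. Correctness follows from Lemma~\ref{lem:correct}. Line~\ref{ln:slots} takes $O(n)$ operations by counting off the slots. Line~\ref{ln:center} uses Lemma~\ref{lem:fast}. Line~\ref{ln:final} uses Lemma~\ref{lem:deep}, and its cost $(D\log\nu)^{O(1)}$ is within the stated bound.
\end{proof}

The number of calls is optimal up to a factor $D^{O(1)}\log\nu$ when the sets are accessible only through tests and the oracle.

\begin{lemma}
\label{lem:lower}
Even for $d=1$, a deterministic algorithm that finds a common point using only tests and an oracle of capacity $\sigma$ makes at least $\nu/\sigma$ calls in the worst case.
\end{lemma}
\begin{proof}
An adversary uses the sets $K_i=[\theta_i,\infty)$. Until $i$ occurs in a call, it answers every test of $K_i$ negatively. When $i$ first occurs, it fixes $\theta_i$ above all points tested so far. It answers a call on $G$ with $\max_{i\in G}\theta_i$. If some $i$ never occurs, the adversary finally fixes $\theta_i$ above all tested points and above the output, which is then wrong.
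\end{proof}

\section{Analysis for subproblems of nearly quadratic size}
\label{sec:quad}

We now solve each subproblem of Theorem~\ref{thm:poly} by a second run of Intersect. Since only $\Delta=D^{O(1)}$ constraints are involved, we can afford a design with many more members, and the members can then be smaller.

\subsection{A design with small members}

Fix $\varepsilon\in(0,1]$. Let $n$ be the least prime with $n\geq2\Delta$, so $n\leq4\Delta$. Let $\gamma=D^{-\varepsilon/4}/2$. Choose the least integer $k$, the least even integer $q$, and the least integer $s$ such that
\begin{equation}
\label{eq:param}
\gamma^k\leq\frac1{3n},\qquad
D^{\varepsilon q/4}\geq16Dkn^2,\qquad
s\geq1728\,q^2D^{2+\varepsilon}.
\end{equation}
Since $n=D^{O(1)}$, we have $k=O(1/\varepsilon)$. We also have $k=O(\log D)$ because $\gamma\leq1/2$, and hence $q=O(1/\varepsilon)$. It follows that $ks=O(\varepsilon^{-3}d^{2+\varepsilon})$.

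Assume in this subsection that $s<n$, and identify the slots with the field $\mathbb{F}_n$. A \emph{sample} is the list of values $h_1,\ldots,h_s$ that a polynomial of degree less than $q$ takes at $1,\ldots,s$. For a uniformly random polynomial, these values are uniform and $q$-wise independent. Our design has one member for each $k$-tuple of polynomials, namely the union of their $k$ samples. So it has $n^{qk}=D^{O(1/\varepsilon^2)}$ members, each of size at most $ks$. The probabilities below only serve to count members.

\begin{lemma}
\label{lem:moment}
Fix a balanced system, numbers $a_1,\ldots,a_n\in[0,1]$, and a slot $h$. For a random sample, let
\[
\mat{r}=\sum_{j\in[n]}a_j\mat{z}_j-\frac ns\sum_{i=1}^sa_{h_i}\mat{z}_{h_i}.
\]
Then $\Pr\bigl[\,|\ip{\mat{z}_h}{\mat{r}}|>\gamma/3\,\bigr]\leq D^{-\varepsilon q/4}$.
\end{lemma}
\begin{proof}
Let $\eta=n\kappa/s=48D^2/s$. By~\eqref{eq:param}, $\eta\leq D^{-\varepsilon}/(36q^2)\leq1/4$. Put $X_i=\frac ns a_{h_i}\ip{\mat{z}_h}{\mat{z}_{h_i}}$ and $Y_i=X_i-\mathbb{E}X_i$, so that $\ip{\mat{z}_h}{\mat{r}}=-\sum_iY_i$. We have $|X_i|\leq\eta$, hence $|Y_i|\leq2\eta$, and
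\[
\sum_{i=1}^s\mathbb{E}Y_i^2\leq\frac ns\sum_{j\in[n]}\ip{\mat{z}_h}{\mat{z}_j}^2=\frac ns\norm{\mat{z}_h}^2\leq\eta .
\]
Expand $\mathbb{E}(\sum_iY_i)^q$, and group the terms by the partition of $[q]$ that records which factors have equal indices. By $q$-wise independence, a partition with a singleton block contributes zero. A partition into $t$ blocks of size at least two contributes at most $\eta^t(2\eta)^{q-2t}\leq\eta^{q/2}$. There are at most $q^q$ partitions. By Markov's inequality, the probability in the lemma is at most $(9q^2\eta/\gamma^2)^{q/2}\leq(D^{-\varepsilon/2})^{q/2}$.
\end{proof}

To show that a random member captures a system, we approximate a combination of all the $\mat{z}_h$ by a non-negative combination of the sampled ones. Each sample corrects the error of its predecessor. The correction may have either sign, so in each step we hold back a small multiple of $\sum_h\mat{z}_h$ to keep the next coefficients positive.

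\begin{lemma}
\label{lem:smalldesign}
The list defined above is a design.
\end{lemma}
\begin{proof}
Fix a balanced system, and draw $k$ independent random samples. Call a coefficient vector $(a_h)$ \emph{$\alpha$-flat} if $\alpha/2\leq a_h\leq3\alpha/2$ for all $h$.

Suppose that $(a_h)$ is $\alpha$-flat and is determined before the next sample is drawn. Put $a'_h=a_h-\gamma\alpha$, which lies in $[0,3\alpha/2]$ because $\gamma\leq1/2$. With the next sample, define
\[
\mat{e}=\frac ns\sum_{i=1}^sa'_{h_i}\mat{z}_{h_i},\qquad
\mat{r}=\sum_ha'_h\mat{z}_h-\mat{e}.
\]
The vector $\mat{e}$ is a non-negative combination of sampled vectors. Since $\mat{r}=\sum_h\ip{\mat{z}_h}{\mat{r}}\mat{z}_h$, we have
\begin{equation}
\label{eq:step}
\sum_ha_h\mat{z}_h=\mat{e}+\sum_h\bigl(\gamma\alpha+\ip{\mat{z}_h}{\mat{r}}\bigr)\mat{z}_h .
\end{equation}
Apply Lemma~\ref{lem:moment} to the numbers $2a'_h/(3\alpha)$. Except with probability $nD^{-\varepsilon q/4}$, we have $|\ip{\mat{z}_h}{\mat{r}}|\leq\gamma\alpha/2$ for all $h$. In that case the coefficients on the right of~\eqref{eq:step} are $\gamma\alpha$-flat, and we can repeat the step with them.

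Carry out $k$ such steps, with the same $k$ samples, for each of the $2n$ \emph{targets}
\[
\sum_h\mat{z}_h\pm\tfrac12\mat{z}_j,\qquad j\in[n].
\]
Every target has $1$-flat coefficients. By the union bound and~\eqref{eq:param}, all steps succeed except with probability $2n\cdot k\cdot nD^{-\varepsilon q/4}\leq\frac1{8D}$. Suppose that they succeed. Then every target is a non-negative combination of sampled vectors plus a remainder $\sum_ha_h\mat{z}_h$ with $0\leq a_h\leq\frac32\gamma^k\leq\frac1{2n}$.

We claim that the union of the samples captures the system. Let $\mat{y}$ be such that $f_h=\ip{\mat{y}}{\mat{z}_h}$ is non-negative for every sampled $h$. Choose $j$ that maximizes $|f_j|$, and put $F=|f_j|$. One of the two targets for $j$ has inner product $\sum_hf_h-F/2$ with $\mat{y}$. By the decomposition of that target, the same inner product is at least $-n\cdot\frac1{2n}\cdot F=-F/2$. Hence $\sum_hf_h\geq0$.
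\end{proof}

\subsection{The reduction}

\begin{theorem}
\label{thm:main}
Let $\varepsilon\in(0,1]$. The intersection problem for $\nu$ convex sets in $\real^d$ can be solved deterministically with an oracle of capacity $O(\varepsilon^{-3}d^{2+\varepsilon})$, using $(d+1)^{O(1/\varepsilon^2)}\nu\log\nu$ oracle calls, tests and other operations. The implied constants are absolute.
\end{theorem}
\begin{proof}
The capacity is $ks$. If $\Delta\leq ks$, apply Theorem~\ref{thm:poly} directly. Otherwise $s<\Delta<n$, and Lemma~\ref{lem:smalldesign} applies. Run the algorithm of Theorem~\ref{thm:poly}. Whenever it asks for a point in $\bigcap_{i\in G}K_i$, run Intersect on these sets with the design of Lemma~\ref{lem:smalldesign}, computing all deep points by Lemma~\ref{lem:deep}. This is allowed because $n\geq2\Delta\geq2|G|$.

By Lemma~\ref{lem:correct}, each inner run returns a valid answer that is a convex combination of answers of the given oracle. The final output is therefore such a combination too. An inner run has $O(D\log D)$ iterations, each costing $D^{O(1/\varepsilon^2)}$ calls, tests and operations. There are $O(D\nu\log\nu)$ inner runs.
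\end{proof}

For $\varepsilon=1/\log_2D$, the subproblems have $O(d^2\log^3D)$ constraints, and the overhead is quasi-polynomial in $d$. We now return to NNQ. We assume that, on a feasible subproblem, the solver either reports unboundedness or returns an optimal solution with its multipliers.

\begin{theorem}
\label{thm:nnq}
Let $\varepsilon\in(0,1]$. A deterministic algorithm finds an optimal solution of any \emph{NNQ} problem with $d$ rows and $\nu$ variables, or correctly reports that the problem is infeasible or unbounded. It calls the solver only on \emph{NNQ} problems with at most $d$ rows and $O(\varepsilon^{-3}d^{2+\varepsilon})$ free variables. It makes $(d+1)^{O(1/\varepsilon^2)}\nu\log\nu$ calls and other operations.
\end{theorem}
\begin{proof}
Let $\sigma$ be the capacity in Theorem~\ref{thm:main}. Suppose first that we know a set $W_0$ of at most $\sigma$ variables that supports a feasible solution. Apply Theorem~\ref{thm:main} to the sets $K_i$ in~\eqref{eq:dual}. A test takes $O(d)$ operations. To answer a call on $G$, free the variables in $G\cup W_0$ and run the solver. If this subproblem is unbounded, so is the original problem, and we stop. Otherwise we return the point $\mat{p}$ in~\eqref{eq:kkt}.

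Let $\hat{\mat{x}}$ be the best solution that the solver has returned by the end, and let $\mat{p}^*$ be the output. By~\eqref{eq:kkt}, every answer $\mat{p}$ has $\mat{u}\geq0$ and $g(\mat{p})\geq f(\hat{\mat{x}})$. Since $g$ is concave, $\mat{p}^*$ has both properties. It also lies in every $K_i$. So~\eqref{eq:weak} gives $f(\mat{x})\geq g(\mat{p}^*)\geq f(\hat{\mat{x}})$ for every feasible $\mat{x}$, and $\hat{\mat{x}}$ is optimal.

It remains to find $W_0$. If $\mat{B}$ has no rows, take $W_0=\emptyset$. Otherwise, first minimize $\norm{\mat{Bx}-\mat{w}-\mat{b}}^2$ over $\mat{x},\mat{w}\geq0$. Up to an additive constant, this is a bounded NNQ problem with at most $d$ rows, at most $\nu+d$ variables, and only non-negativity constraints. The case already treated solves it, and the solution has at most $\sigma$ non-zero coordinates. If the minimum is positive, the original problem is infeasible. If it is zero, let $W_0$ be the support of the $\mat{x}$-part of the solution.
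\end{proof}

\section{Conclusion}

We have shown that the random samples in Clarkson's method can be replaced by a fixed list of samples, provided that their solutions are combined through a deep point. The overhead is polynomial in the dimension and nearly linear in the number of constraints, and the subproblems are nearly as small as Clarkson's. Consequently, any deterministic algorithm for linear or convex quadratic programs with $O(d^{2+\varepsilon})$ constraints extends to $\nu$ constraints at the cost of a factor $\mathrm{poly}(d)\cdot\nu\log\nu$.

Three questions remain. Lemma~\ref{lem:lower} does not apply to halfspaces with known coefficients, so $\mathrm{poly}(d,\log\nu)$ solver calls may suffice there. We do not know whether subproblems with $d^{2-\varepsilon}$ constraints suffice, which would bring the proximity graph problems of~\cite{CW} closer to the range of the method. Finally, we count real RAM operations, and we have not bounded the bit lengths of the intermediate numbers.

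\end{document}
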